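# Random Linear Coding Networks as Networks with Link Failures: Converse Bounds for Acyclic Unicast Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a random linear coding network (RLCN), seen as a subspace channel, is a known function of the rank distribution of its transfer matrix. We bound this distribution from both sides in terms of the topology, for acyclic networks with one source, one sink, and independent uniform coefficients in $\mathbb F_q$. Ho *et al.* showed that such a network delivers $h$ packets at least as often as $h$ link-disjoint paths survive when links fail independently with probability $1/q$. We prove a converse: it delivers them at most as often as $h$ paths survive when links fail with probability $4^{-h-1}/q$. For fixed $h$, this determines the smallest adequate field size up to a constant factor, however large the network. For arbitrary $h$ and any failure probability $p<1/q$, we prove that the expected rank is at most $2+\log_q\frac1{1-pq}$ times the expected surviving maximum flow. The threshold $1/q$ is exact, and the factor is asymptotically optimal as $p$ approaches it. Two-sided bounds on the noncoherent capacity follow, for every field and every packet length $T\ge h$.

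## I. Introduction

In random linear network coding [1], each node forwards random linear combinations of the packets it holds. A network operated in this way is a *random linear coding network* (RLCN). If the topology is fixed and the field size $q$ grows, the rank of the transfer matrix reaches the min-cut with high probability. If the field is fixed and the network is large, the rank can be far below the min-cut.

Uchôa-Filho and Nóbrega [2] modeled an RLCN as a channel between subspaces, following Koetter and Kschischang [3]. They showed that its capacity depends on the network only through the rank distribution of the transfer matrix, and they left the capacity for a general topology open. Later work treats nonconstant input dimension [4] and arbitrary transfer matrix distributions [5], but it still takes the distribution as given. Obtaining the rank distribution from the topology is posed as a problem in [4].

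Nearly all general results on this problem are achievability results. Ho *et al.* [1] proved that, for one sink, random coding succeeds at least as often as the required flow survives the independent failure of each link with probability $1/q$. Further lower bounds on the success probability appear in [6], [7]. Haeupler [8] obtained such bounds by observing that a single source vector spreads like a flooding process whose links fail with probability $1/q$. In the opposite direction, Guang and Fu [7] bound the failure probability from below through a minimum cut, which does not capture the accumulation of losses over many cuts. We know of no earlier converse that takes the whole topology into account.

In this paper, we prove converses to the theorem of Ho *et al.* The network is acyclic, with one source and one sink, and all coefficients are independent and uniform. Let $\mathbf r$ be the rank received when $h$ packets are sent. Let $\mathbf F_p$ be the maximum flow after each link fails independently with probability $p$. We show that

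$$
\Pr[\mathbf F_{1/q}\ge h]\;\le\;\Pr[\mathbf r=h]\;\le\;\Pr\big[\mathbf F_{4^{-h-1}/q}\ge h\big]
$$

and that, for every $p<1/q$,

$$
\mathbb E\min\{\mathbf F_{1/q},h\}\;\le\;\mathbb E\,\mathbf r\;\le\;\Big(2+\log_q\frac1{1-pq}\Big)\,\mathbb E\min\{\mathbf F_p,h\}.
$$

The left-hand inequalities follow from [1], and the right-hand ones are new. The last factor can be lowered to $1+\varepsilon$, for $0<\varepsilon\le1$, by taking $p=\frac14(4q)^{-1/\varepsilon}$. No constant depends on the size, degrees or depth of the network. In this sense, the loss caused by the finite field is comparable to the loss caused by link failures, on every such topology.

The proofs replace unreliable links by coded links one at a time, as in Lindeberg's method and McDiarmid's comparison theorems for percolation [9]. We also borrow the single-vector viewpoint of [8] and a standard linear independence argument for polynomials [10]. Averages of $q^{-\mathrm{rank}}$ over cuts have been used to give lower bounds for random stabilizer tensor networks [11]. Here, modified averages give upper bounds. The new ingredients are two potential functions that account in advance for losses that have not yet occurred.

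Section II fixes the model. Section III proves the converses, examines their sharpness, and derives the capacity bounds. Section IV gives extensions and states what remains open.

## II. Preliminaries and Notation

The main random entities are written in boldface. Capacities are in $q$-ary units per time slot.

### A. Random Linear Coding Networks as a Matrix Channel

A *network* is a finite acyclic directed multigraph with a source $s$ and a sink $t\neq s$. No link enters $s$ or leaves $t$. The source holds $h$ packets, which are the rows of an $h\times T$ matrix $\mathbf X$ over $\mathbb F_q$. Each link carries one linear combination of the packets held by its tail. All coefficients, including those at the source, are independent and uniform on $\mathbb F_q$, and they are drawn anew in each time slot. The sink receives

$$\mathbf Y=\mathbf G\mathbf X,$$

where $\mathbf G$ has $h$ columns and one row for each link entering $t$. We write $\mathbf r=\operatorname{rank}\mathbf G$. The capacity of this channel, with $\mathbf G$ unknown at both ends, is denoted by $C$.

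We regard the global coding vector of a link as a linear functional on $\mathbb F_q^h$. Let $U_v$ be the span of the functionals on the links entering $v$, and let $U_s$ be the whole dual space. Given the links upstream, a link leaving $v$ carries a uniform element of $U_v$. Also, $\mathbf r=\dim U_t$.

Since the source coefficients are uniform, the law of $\mathbf G$ is invariant under right multiplication by invertible matrices. Hence the row space of $\mathbf G$ is uniform given its dimension.

### B. The Subspace Channel

Let $T\ge h$. In the subspace channel, the input is an $h$-dimensional subspace of $\mathbb F_q^T$, sent as the row space of $\mathbf X$. The output is the row space of $\mathbf Y$. By the invariance above, this is the symmetric channel studied in [2].

**Theorem 1** ([2]; see also [4]). *The capacity of the subspace channel is $C_S=\mathbb E\,c(\mathbf r)$, where*

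$$
c(r)=\log_q\frac{\binom Tr_q}{\binom hr_q}=\sum_{i=0}^{r-1}\log_q\frac{q^{T-i}-1}{q^{h-i}-1}. \tag{1}
$$

Each summand in (1) is at least $T-h$.

### C. Networks with Link Failures

Let each link *fail* independently with probability $p$. We denote by $\mathbf F_p$ the maximum number of link-disjoint surviving paths from $s$ to $t$. We also put

$$
\mathbf M_p=\min\{\mathbf F_p,h\},\qquad p_h=\frac1{4^{h+1}q},\qquad \gamma_q=\prod_{i\ge1}(1-q^{-i}).
$$

Note that $\gamma_q\to1$ as $q\to\infty$.

Given a set of *available* links and a set $S$ of nodes, let $f(S)$ be the maximum number of link-disjoint available paths from $S$ to $t$. We set $f(S)=\infty$ if $t\in S$. By Menger's theorem, $f(S)$ is the least number of available links leaving a set $A\supseteq S$ with $t\notin A$. It follows that $f$ is nondecreasing and submodular:

$$
f(S\cup S')+f(S\cap S')\le f(S)+f(S'). \tag{2}
$$

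## III. The Capacity of the Subspace Channel in Terms of Link Failures

Our aim is to bound the law of $\mathbf r$ by that of $\mathbf F_p$. Two examples show what can be expected and where the difficulty lies.

**Example 1.** Let the network be a path of $L$ links, and let $h=1$. Then $\mathbb E\,\mathbf r=(1-1/q)^L$ and $\mathbb E\,\mathbf F_p=(1-p)^L$. For $p>1/q$, the ratio $\mathbb E\,\mathbf r/\mathbb E\,\mathbf F_p$ is unbounded in $L$. So no converse holds at such $p$, even up to a constant factor.

**Example 2.** Let $h$ parallel links join $s$ to $t$. Every link is indispensable. Yet, given that its predecessors are independent, the $i$-th link falls in their span with probability only $q^{-(h-i+1)}$. A direct link-by-link comparison therefore gives no more than $p=q^{-h}$. The loss of order $1/q$ is incurred at the last link alone.

Moreover, $\Pr[\mathbf r=h]\le\Pr[\mathbf F_p\ge h]$ here means $\prod_{i=1}^h(1-q^{-i})\le(1-p)^h$. This forces $ph\le\sum_i q^{-i}/(1-q^{-i})\le4/q$. Thus, in a converse with no loss of rank, $pq$ must decrease with $h$.

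In a general network, exponentially many cuts overlap, and the link at which a cut incurs its loss depends on earlier random events. We handle this with potentials defined on partially coded networks.

Order the links $e_1,\dots,e_m$ so that every link entering a node precedes every link leaving it. Draw the coding vectors in the network without failures, and draw the failures independently of them. At *stage* $i$, only the coding vectors of $e_1,\dots,e_i$ are counted in the spaces $U_v$. The available links are the surviving ones among $e_{i+1},\dots,e_m$. Stage $0$ is the network with failures, and stage $m$ is the RLCN.

To compare stages $i-1$ and $i$, we condition on the coding vectors of $e_1,\dots,e_{i-1}$ and on the failures among $e_{i+1},\dots,e_m$. Let $e=e_i$ go from $u$ to $v$. There are then three kinds of *state*:

- state $-$ is stage $i-1$ with $e$ failed, which has probability $p$;
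- state $+$ is stage $i-1$ with $e$ available, which has probability $1-p$;
- state $\alpha$ is stage $i$ with $e$ carrying $\alpha$, where $\alpha$ is uniform on $U_u$.

In each of these states, no available link enters $u$.

### A. The Decoding Probability

**Theorem 2.** *For every network, every $q$ and every $h\ge1$,*

$$
\Pr[\mathbf F_{1/q}\ge h]\le\Pr[\mathbf r=h]\le\Pr[\mathbf F_{p_h}\ge h].
$$

The first inequality is due to Ho *et al.* [1]. We include its short proof for completeness.

Fix a state. For a subspace $K\subseteq\mathbb F_q^h$, let $S(K)$ be the set of nodes $w$ such that some element of $U_w$ does not vanish on $K$. Put $f(K)=f(S(K))$. For a vector $x$, write $S(x)$ and $f(x)$ for the values on its span. We have $S(K+K')=S(K)\cup S(K')$ and $S(K\cap K')\subseteq S(K)\cap S(K')$. Hence $f$ is nondecreasing and submodular on subspaces.

Call a state *deficient* if $f(K)<\dim K$ for some $K$. Stage $0$ is deficient exactly when $\mathbf F_p<h$. At stage $m$, $f(K)$ is $0$ if $K\subseteq\ker\mathbf G$ and is $\infty$ otherwise. So stage $m$ is deficient exactly when $\mathbf r<h$.

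Write $f_-,f_+,f_\alpha$ for the functions of the three states. Clearly $f_-\le f_+\le f_-+1$ and $f_-\le f_\alpha$. Call $K$ *critical* if $f_+(K)=f_-(K)+1<\infty$. Whenever the three states are compared, $S(\cdot)$ refers to stage $i-1$.

**Lemma 1.**

(a) *If $K$ is not critical, or if $\alpha$ vanishes on $K$, then $f_\alpha(K)=f_-(K)$. Otherwise $f_\alpha(K)\ge f_+(K)$.*

(b) *Let $K$ be critical. A subspace $K'\subseteq K$ is critical if and only if $u\in S(K')$.*

(c) *If state $+$ is deficient, then so is state $\alpha$, for every $\alpha\in U_u$.*

*Proof.* States $-$ and $\alpha$ have the same available links. Let $f$ denote their common function on node sets. Then $f_\alpha(K)$ equals $f(S(K))$ if $\alpha$ vanishes on $K$, and equals $f(S(K)\cup\{v\})$ otherwise. The link $e$ does not leave any set containing $v$, so

$$
f_+(K)\le f(S(K)\cup\{v\}). \tag{3}
$$

Suppose that $K$ is not critical and $u\in S(K)$. We claim that

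$$
f(S(K)\cup\{v\})=f(S(K)). \tag{4}
$$

This is clear if $t\in S(K)$. Otherwise, let $A\supseteq S(K)$ attain $f_+(K)$. The link $e$ does not leave $A$, since that would give $f_-(K)<f_+(K)$. Thus $v\in A$, which proves (4). If instead $u\notin S(K)$, then $\alpha$ vanishes on $K$. Together with (3), this proves (a).

For (b), any available path using $e$ must start at $u$. Hence $u\in S(K')$ for every critical $K'$. Conversely, suppose that $K'\subseteq K$ is not critical and $u\in S(K')$. Apply (2) to $S(K)$ and $S(K')\cup\{v\}$, whose intersection contains $S(K')$. By (4) for $K'$, we obtain $f(S(K)\cup\{v\})\le f(S(K))$. By (3), $K$ is not critical, a contradiction.

For (c), let $f_+(K)<\dim K$. If $K$ is not critical, then $f_\alpha(K)<\dim K$ by (a). If it is critical, put $K'=K\cap\ker\alpha$. Then

$$f_\alpha(K')=f_-(K')\le f_-(K)<\dim K-1\le\dim K'. \qquad\blacksquare$$

The potential will be built from

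$$
N=\sum_{x\in\mathbb F_q^h\setminus\{0\}}\beta^{f(x)},\qquad \beta=\frac1{2q},
$$

where $\beta^\infty=0$. The next lemma is what makes the converse independent of the network size.

**Lemma 2.** *In a state that is not deficient, $N\le2^h$.*

*Proof.* Fix a finite $j\ge1$. On the vectors with $f(x)=j$, write $x\sim y$ if $f(S(x)\cup S(y))=j$. By (2), this is an equivalence relation, and the span $K$ of any class satisfies $f(K)=j$. Since the state is not deficient, $\dim K\le j$. So each class has at most $q^j$ elements.

Choose a representative $x$ of each class. Take $j$ link-disjoint available paths to $t$ from nodes $w_1,\dots,w_j\in S(x)$, not necessarily distinct. Choose $\alpha_l\in U_{w_l}$ with $\alpha_l(x)\ne0$, and put $P_x=\alpha_1\cdots\alpha_j$. This is a homogeneous polynomial of degree $j$ in $h$ variables, and $P_x(x)\neq0$.

Suppose that $P_x(y)\ne0$ for a representative $y$. Then every $w_l$ lies in $S(y)$, so $f(S(x)\cap S(y))\ge j$. By (2), $x\sim y$, and hence $x=y$. The polynomials $P_x$ are therefore linearly independent, and there are at most $\binom{h+j-1}{j}$ classes.

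No nonzero vector has $f(x)=0$. Consequently

$$
N\le\sum_{j\ge0}\binom{h+j-1}{j}(q\beta)^j=(1-q\beta)^{-h}=2^h. \qquad\blacksquare
$$

*Proof of Theorem 2.* We first note what happens when state $-$ is deficient and state $+$ is not. In that case $f_-(K)\ge\dim K-1$ for all $K$. The subspaces attaining equality, which we call *violating*, exist and are critical.

*Lower bound.* Take $p=1/q$. We show that the probability of being deficient does not increase from stage $i-1$ to stage $i$. If state $-$ is not deficient, then neither is state $\alpha$. If state $+$ is deficient, then so is state $-$, and there is nothing to prove.

In the remaining case, stage $i-1$ is deficient with probability $1/q$. By submodularity, the violating subspaces are closed under intersection, so there is a smallest one, $K^*$. By Lemma 1(b), $u\in S(K^*)$. Hence $\alpha$ vanishes on $K^*$ with probability at most $1/q$. If it does not vanish there, Lemma 1(a) gives $f_\alpha(K)\ge f_+(K)\ge\dim K$ for every violating $K$. State $\alpha$ is then not deficient.

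*Upper bound.* Take $p=p_h$ and $b=2^{-h}\beta$. Define the potential of a state by

$$
\psi=\begin{cases}1,&\text{if the state is deficient,}\\ bN,&\text{otherwise.}\end{cases}
$$

At stage $0$ we have $\psi\ge1[\mathbf F_p<h]$. At stage $m$ we have $\psi=1[\mathbf r<h]$, because $N=0$ when $\ker\mathbf G=0$. It therefore suffices to prove

$$
\mathbb E\,\psi_\alpha\ge p\,\psi_-+(1-p)\,\psi_+ . \tag{5}
$$

If state $+$ is deficient, all three potentials equal $1$ by Lemma 1(c). Assume that it is not. By Lemma 2,

$$N_\alpha\le N_-\le N_+/\beta\le1/b .$$

So $\psi_\alpha\ge bN_\alpha$, whether or not state $\alpha$ is deficient.

Let $D$ be the sum of $\beta^{f_-(x)}$ over the critical vectors $x$. Then $N_-=N_++(1-\beta)D$. By Lemma 1(a), a noncritical vector contributes equally to $N_+$ and $N_\alpha$. A critical vector contributes $\beta\cdot\beta^{f_-(x)}$ to $N_+$. It contributes $\beta^{f_-(x)}$ to $N_\alpha$ when $\alpha(x)=0$, which has probability $1/q=2\beta$. Hence

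$$
\mathbb E\,\psi_\alpha\ge b\,\mathbb E N_\alpha\ge\psi_++b\beta D. \tag{6}
$$

If state $-$ is not deficient, then $\psi_-=\psi_++b(1-\beta)D$. In this case (5) follows from (6) and $p\le\beta$.

If state $-$ is deficient, take a violating $K$, of dimension $d\le h$. The vectors of $K$ on which all of $U_u$ vanishes form a proper subspace. By Lemma 1(b), the other vectors of $K$ are critical. There are at least $q^d-q^{d-1}$ of them, and each has $f_-(x)\le d-1$. Thus

$$
D\ge(q^d-q^{d-1})\beta^{d-1}=(q-1)2^{1-d}\ge q\,2^{-h}.
$$

This gives $b\beta D\ge\beta^2q\,4^{-h}=p_h$, and (5) again follows from (6). $\blacksquare$

**Corollary 1.** *Suppose that the min-cut is at least $h$, and let $0<\varepsilon<1$. Let $p^*$ be the largest $p$ with $\Pr[\mathbf F_p\ge h]\ge1-\varepsilon$. Then $\Pr[\mathbf r=h]\ge1-\varepsilon$ for every field with $q\ge1/p^*$, and for no field with $q<4^{-h-1}/p^*$.*

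This is immediate from Theorem 2. The theorem also controls the entire rank distribution.

**Corollary 2.** *For $1\le k\le h$,*

$$
\Pr[\mathbf F_{1/q}\ge k]\le\Pr[\mathbf r\ge k]\le\gamma_q^{-1}\Pr[\mathbf F_{p_h}\ge k].
$$

*Proof.* The first $k$ columns of $\mathbf G$ are distributed as the transfer matrix for $k$ packets. Their independence implies $\mathbf r\ge k$. Conversely, given $\mathbf r=r\ge k$, right invariance shows that they are independent with probability

$$
\prod_{i=0}^{k-1}\frac{q^h-q^{h-r+i}}{q^h-q^i}\ge\prod_{i=0}^{k-1}(1-q^{i-r})\ge\gamma_q .
$$

Now apply Theorem 2 with $k$ packets, and use $p_h\le p_k$. $\blacksquare$

### B. The Expected Rank

The failure probability $p_h$ is small when $h$ is large. We next remove all dependence on $h$, at the price of a factor in the rank.

**Theorem 3.** *Let $p$ and $\kappa$ satisfy one of the following:*

(i) $\;0\le p<\dfrac1q\;$ *and* $\;\kappa=\log_q\Big(1+\dfrac{q(q-1)}{1-pq}\Big)$*, so that* $\kappa\le2+\log_q\dfrac1{1-pq}$;

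(ii) $\;0<p\le\dfrac1{4q}\;$ *and* $\;\kappa=1+\dfrac{\log(4q)}{\log(1/(4p))}$.

*Then, for every network and every $h$,*

$$
\mathbb E\,\mathbf M_{1/q}\le\mathbb E\,\mathbf r\le\kappa\,\mathbb E\,\mathbf M_p. \tag{7}
$$

*Moreover, for all real $k$ and all $j\ge0$,*

$$
\Pr[\mathbf r\ge k]\le\Pr[\kappa\mathbf F_p>k-2j]+2q^{-j}. \tag{8}
$$

*Proof.* The lower bound follows by summing the first inequality of Corollary 2 over $k$. For the upper bounds, put

$$
\text{(i)}\ \ \lambda=\frac1q,\ \ \delta=\frac{1-pq}{q^2-q+1-pq};\qquad\qquad\text{(ii)}\ \ \lambda=4p,\ \ \delta=\frac pq .
$$

In both cases $\lambda\le1/q$, $\kappa\ge1$ and $\delta=\lambda^\kappa$.

*The potential.* Let each available link be *suppressed* independently with probability $\delta$. At stage $i$, let $B$ consist of $t$ and all nodes that reach $t$ along available, unsuppressed links. Define

$$
Z_i=\mathbb E_{\rm sup}\Big[\lambda^{\dim\sum_{w\in B}U_w}\Big],
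$$

where the average is over the suppressions only.

We have $Z_m=\lambda^{\mathbf r}$. At stage $0$ the exponent is at most $h$. It is $0$ when the $\mathbf F_p$ available links of a minimum cut are all suppressed. Therefore

$$
Z_0\ge\max\{\lambda^h,\delta^{\mathbf F_p}\}=\lambda^{\mathbf R},\qquad\mathbf R=\min\{h,\kappa\mathbf F_p\}. \tag{9}
$$

We will show that $\mathbb E[1/(1+aZ_i)]$ is nonincreasing in $i$, for every $a>0$.

*One link.* Fix a suppression pattern on the links after $e$, and compute $B$ using those links only. Let $W=\sum_{w\in B}U_w$, with the spaces of stage $i-1$. Put $J=\dim(W+U_u)-\dim W$ if $v\in B$, and $J=0$ otherwise. The exponent in the potential is then as follows.

- If $e$ is failed or suppressed, it is $\dim W$.
- If $e$ is available and unsuppressed, it is $\dim W+J$, since no available link enters $u$.
- In state $\alpha$, it is $\dim W+1[v\in B,\ \alpha\notin W]$. Over the choice of $\alpha$, this indicator has mean $1-q^{-J}$.

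Write $Z_-=\mathbb E_{\rm sup}[\lambda^{\dim W}]$. The numbers

$$a_l=\mathbb E_{\rm sup}\big[\lambda^{\dim W}1[J=l]\big]/Z_-,\qquad l\ge0,$$

form a probability vector. Define

$$
z=\sum_la_l\lambda^l,\quad y=\delta+(1-\delta)z,\quad\mu=a_0+(1-a_0)\lambda,\quad g=(1-\lambda)\sum_la_l(1-q^{-l}).
$$

In states $-$, $+$ and $\alpha$, the potential equals $Z_-$, $yZ_-$ and $\zeta Z_-$, respectively. Here $\zeta$ depends on $\alpha$ and satisfies $\mu\le\zeta\le1$ and $\mathbb E[1-\zeta]=g$. We prove below that

$$
g\,\max\{1,y/\mu\}\le(1-p)(1-y). \tag{10}
$$

Granting (10), put $a'=aZ_-$ and $\phi(x)=1/(1+a'x)$. Then

$$\phi(x)-\phi(1)=\frac{a'(1-x)}{(1+a')(1+a'x)},\qquad \frac{1+a'y}{1+a'\mu}\le\max\{1,y/\mu\}.$$

It follows that

$$
\mathbb E\,\phi(\zeta)-\phi(1)\le\frac{a'g}{(1+a')(1+a'\mu)}\le(1-p)\big(\phi(y)-\phi(1)\big).
$$

That is, $\mathbb E\,\phi(\zeta)\le p\,\phi(1)+(1-p)\,\phi(y)$, which is the required monotonicity.

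*Proof of* (10) *in case* (i). We have $g=(1-1/q)(1-z)$ and $1-y=(1-\delta)(1-z)$. Since $z\le\mu$ and $\mu\ge1/q$, we also have $y/\mu\le1+(q-1)\delta$. The chosen $\delta$ satisfies

$$(1-1/q)\big(1+(q-1)\delta\big)=(1-p)(1-\delta),$$

and (10) follows.

*Proof of* (10) *in case* (ii). If $a_0=1$, then $g=0$. Otherwise put $\tau=a_1/(1-a_0)$. We have

$$g\le(1-\lambda)(1-a_0)(1-\tau/q),\qquad 1-z\ge(1-\lambda)(1-a_0)\big(1+(1-\tau)\lambda\big).$$

Also, $y\le a_0+(1-a_0)\big(\delta+\tau\lambda+(1-\tau)\lambda^2\big)$ and $\delta/\lambda=1/(4q)$. Hence

$$
\frac g{1-z}\le\rho:=\frac{1-\tau/q}{1+(1-\tau)\lambda},\qquad\frac y\mu\le\max\{1,\theta\},\quad\theta:=\frac1{4q}+\tau+(1-\tau)\lambda .
$$

Since $(1-p)(1-\delta)\ge1-\lambda/2$, it suffices to show that $\rho\max\{1,\theta\}\le1-\lambda/2$.

If $\theta\le1$, we use $1-\tau/q\le1-\tau\lambda$ to obtain $\rho\le1/(1+\lambda)\le1-\lambda/2$. If $\theta>1$, then $(1-\tau)(1-\lambda)<1/(4q)$, so $\tau>3/4$. In that case

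$$\rho\theta\le\Big(1-\frac3{4q}\Big)\Big(1+\frac1{4q}\Big)\le1-\frac1{2q}\le1-\frac\lambda2 .$$

*Conclusion.* Let $\Lambda(x)=1/(1+\lambda^x)$, which is a distribution function. Taking $a=\lambda^{-x}$ and using (9), we obtain

$$
\mathbb E\,\Lambda(\mathbf r-x)\le\mathbb E\,\Lambda(\mathbf R-x)\qquad\text{for all real }x. \tag{11}
$$

For $r\ge0$ we have $\int_{\mathbb R}\big(\Lambda(r-x)-\Lambda(-x)\big)\,dx=r$. Integrating (11) thus gives $\mathbb E\,\mathbf r\le\mathbb E\,\mathbf R\le\kappa\,\mathbb E\,\mathbf M_p$, which is (7). To obtain (8), take $x=k-j$ in (11), and use $\Lambda(j)\ge1-q^{-j}$ and $\Lambda(-j)\le q^{-j}$. $\blacksquare$

Example 1 shows that Theorem 3 cannot be extended to $p>1/q$. The next result shows that both terms in $2+\log_q\frac1{1-pq}$ are needed near that threshold.

**Proposition 1.** *Let $\kappa^*(p,q)$ be the least constant such that $\mathbb E\,\mathbf r\le\kappa^*\,\mathbb E\,\mathbf M_p$ for all networks and all $h$. Put $\eta=1-pq>0$.*

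(a) *For fixed $q$, we have $\kappa^*/\log_q(1/\eta)\to1$ as $\eta\to0$.*

(b) *If $\eta\to0$ and $\log_q(1/\eta)\to0$, then $\kappa^*\to2$.*

*Proof.* Theorem 3(i) supplies the upper bounds. For the lower bounds, let $\eta\le1/2$ and $h=n=\lceil1/\eta\rceil$. Take a line of $L=\lceil16q^{n-1}(\ln n)/n\rceil$ hops, each with $n$ parallel links.

Since $(1-\eta)^{n-1}\ge1/4$, a given hop has exactly one surviving link with probability $n(1-p)p^{n-1}\ge nq^{1-n}/8$. Therefore $\Pr[\mathbf F_p\ge2]\le n^{-2}$, and $\mathbb E\,\mathbf M_p\le1+1/n$.

Each hop maps a nonzero vector to a uniform vector of $\mathbb F_q^n$. So, for $x\ne0$,

$$\Pr[\mathbf Gx=0]\le Lq^{-n}\le\frac{32\ln n}{nq}.$$

It follows that $\mathbb E\,q^{-\mathbf r}=q^{-n}\,\mathbb E|\ker\mathbf G|\le34(\ln n)/(nq)$. By Jensen's inequality, $\mathbb E\,\mathbf r\ge1+\log_q\frac n{34\ln n}$, which proves (a).

A union bound over the $q+1$ lines of a fixed plane gives $\Pr[\mathbf r<2]\le48(\ln n)/n$. Hence $\mathbb E\,\mathbf r\ge2-96(\ln n)/n$, which proves (b). $\blacksquare$

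### C. The Capacity

**Theorem 4.** *For every network, every $q$ and all $T\ge h$, the subspace capacity satisfies*

$$
\mathbb E\,c(\mathbf M_{1/q})\le C_S\le\gamma_q^{-1}\,\mathbb E\,c(\mathbf M_{p_h}).
$$

*For any $p$ and $\kappa$ as in Theorem 3, the matrix capacity satisfies*

$$
(T-h)\,\mathbb E\,\mathbf M_{1/q}\le C_S\le C\le T\min\big\{\kappa\,\mathbb E\,\mathbf M_p,\ \gamma_q^{-1}\,\mathbb E\,\mathbf M_{p_h}\big\}.
$$

*Proof.* By Theorem 1,

$$C_S=\sum_{k=1}^h\big(c(k)-c(k-1)\big)\Pr[\mathbf r\ge k].$$

The coefficients are at least $T-h\ge0$. Corollary 2 therefore gives the first line, together with the first inequality of the second line. Subspace coding is one way of using the matrix channel, so $C_S\le C$.

Finally, $\mathbf X$ and $\mathbf G$ are independent. Hence

$$I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathbf Y\mid\mathbf G)\le T\,\mathbb E\,\mathbf r.$$

Bound $\mathbb E\,\mathbf r$ by Theorem 3 and by Corollary 2. $\blacksquare$

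## IV. Conclusion and Final Comments

For acyclic unicast networks with uniform coefficients, we have bounded the rank distribution and the noncoherent capacity from both sides by maximum flows under link failures. The lower bounds on capacity are achieved by subspace coding. We close with three comments.

1. Theorems 2–4 rest on inequalities between expectations. They remain valid if the topology is drawn at random in each time slot, independently of the coefficients. This includes networks with packet erasures. In a multicast network, they apply to each sink separately.

2. Suppose that the source may place arbitrary packets on its outgoing links, without mixing them. The transfer matrix is then some $\mathbf G'$, and $\mathbf G$ is $\mathbf G'$ times a uniform matrix with $h$ columns. Letting $h\to\infty$ in (7) gives $\mathbb E\operatorname{rank}\mathbf G'\le\kappa\,\mathbb E\,\mathbf F_p$. The capacity is thus at most $T\kappa\,\mathbb E\,\mathbf F_p$ in this case too.

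3. The bounds do not give an exact capacity formula, since their two sides use different failure probabilities. We have not determined the best dependence on $h$ in Theorem 2. The largest admissible value of $pq$ lies between $4^{-h-1}$ and $4/h$. We also do not know whether the factor $1+\varepsilon$ in (7) can be obtained with $pq$ depending only on $\varepsilon$.
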